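\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}

\begin{document}
\title{\bf Path Complexity and the Limits of Knockoff Filtering for the TREX}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TREX is a sparse regression estimator whose non-convex objective can be globally minimized in polynomial time at any one value of its constant $\phi$. \citet{Bien18} proved this and proposed two knockoff filters, one built on the solution path in $\phi$ and one on the optimal values of convex subproblems. This paper shows that tractability does not extend from a point to the path. We construct data with $p$ features on which (i) the global minimizer jumps $2^{\Omega(p)}$ times, each time by at least $90\%$ of the norm of the response, and (ii) deciding whether the path-based filter selects a given feature is $\PNP$-complete. It is hard even to approximate the selected set to within $0.24p$ features. The designs are arbitrarily close to orthogonal, and the lasso path on the same data has at most $p$ segments, so the difficulty comes from the TREX itself. We also show that the second filter reduces exactly to a marginal correlation filter under an explicit condition, and that it can miss every true feature of a well-conditioned Gaussian model, however strong the signal.
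\end{abstract}

\section{Introduction}

Given a design $X\in\R^{n\times p}$ and a response $Y\in\R^n$, the lasso \citep{Tib96} solves
$$
\min_{\beta\in\R^p}\left\{\tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1\right\}.
$$
A good choice of $\lambda$ depends on the unknown noise. \citet{LM15} build an estimate of this choice into the objective, which gives the TREX:
\begin{equation}\label{eq:trex}
\min_{\beta\in\R^p}\left\{\frac{\|Y-X\beta\|_2^2}{\|X^\top(Y-X\beta)\|_\infty}+\phi\|\beta\|_1\right\}.
\end{equation}
Although \eqref{eq:trex} is not convex, \citet{Bien18} show that it is the minimum of $2p$ convex subproblems. They also combine the TREX with the knockoff filter of \citet{BC15}. Their statistic $W^\phi$ compares the values of $\phi$ at which a feature and its knockoff first enter the solution, and their statistic $W^f$ compares subproblem values at $\phi=1/2$. In their experiments, $W^f$ is computed by the global algorithm, whereas $W^\phi$ is approximated by a heuristic on a grid. It is natural to ask whether the global algorithm can be extended to the path, or at least to the entry times. We show that it cannot, unless $\mathrm P=\mathrm{NP}$.

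The closest earlier results concern convex problems. Regularization paths can have exponentially many segments for the support vector machine \citep{GJM12} and for the lasso \citep{MY12}. \citet{DS19} prove that it is NP-hard to decide whether a parametric linear program ever uses a given variable. Recently, \citet{Sharma26} gave a version of the Mairal--Yu example with polynomial bit length in a study of the hardness of tuning the lasso. We borrow from these works the idea of letting a path enumerate candidate solutions.

The obstruction that we find is of a different kind. On a well-conditioned design, the lasso path is Lipschitz \citep[Corollary~9]{LS18}, so a modest grid approximates it uniformly, whatever its number of segments. On our data, the lasso is even simpler: it is soft thresholding up to a negligible error. The reason is a near-symmetry between the features and their knockoffs, which the minimizer of a strongly convex problem must respect. The TREX breaks this symmetry, and the resulting imbalance drives a circuit hidden in the design. The output of the circuit decides which subproblem attains the global minimum, and every change of subproblem moves the estimator by about $\|Y\|_2$. Section~\ref{sec:main} presents the construction, and Section~\ref{sec:topology} deduces that the path has exponentially many large jumps.

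In Section~\ref{sec:knockoff}, we determine the complexity of the filter based on $W^\phi$ exactly. It is complete for $\PNP$, the class of problems solvable in polynomial time with an NP oracle. Because the jumps are large, the statistic stays hard if small coefficients are rounded to zero. We then give a closed form for $W^f$ that exposes a statistical limit of this tractable alternative. All proofs are in the Appendix.

\section{Main Construction}\label{sec:main}

Throughout, the TREX is applied to an augmented design $M=[X\ \tilde X]\in\R^{n\times2p}$ whose columns $M_j$ have unit norm. We write
$$
G=M^\top M,\qquad c=M^\top Y,\qquad D=\|Y\|_2,
$$
and we assume that $c\ne0$ and that $Y$ is not in the column span of $M$. A \emph{solution} at $\phi>0$ is a global minimizer of \eqref{eq:trex} with $M$ in place of $X$.

\subsection{Reduction of the Path to a Competition between Convex Problems}

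The subproblems of \citet{Bien18} are indexed by $\pi=(i,s)\in\{1,\dots,2p\}\times\{\pm1\}$. With $r=Y-M\beta$, their objectives are
$$
F^\pi_\phi(\beta)=\frac{\|r\|_2^2}{sM_i^\top r}+\phi\|\beta\|_1\quad\text{if }sM_i^\top r>0,
$$
and $+\infty$ otherwise. The TREX objective is $\min_\pi F^\pi_\phi$. Define
\begin{gather*}
\Omega_\pi(b)=\sum_{j\ne i}|b_j|-sb_i,\\
H^\pi_\gamma(b)=\|Y-Mb\|_2+\gamma\Omega_\pi(b),\qquad
Q^\pi_\lambda(b)=\tfrac12\|Y-Mb\|_2^2+\lambda\Omega_\pi(b).
\end{gather*}
Thus $Q^\pi_\lambda$ is a lasso objective in which one coefficient is rewarded rather than penalized. We say that $\pi$ \emph{wins} at $\lambda$ if it minimizes $\min_bQ^\pi_\lambda(b)$. The next lemma completes a square and then uses the familiar link between the scaled lasso and the lasso \citep{SZ12}. Here $e_i$ is the $i$th coordinate vector.

\begin{lemma}\label{lem:square}
Let $\pi=(i,s)$ and $\gamma=\phi/(2+\phi)$.
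\begin{enumerate}
\item[(a)] If $F^\pi_\phi(\beta)<\infty$, put $\tau=\|r\|_2^2/(2sM_i^\top r)$ and $b=\beta+\tau se_i$. Then $\|Y-Mb\|_2=\tau$ and $F^\pi_\phi(\beta)\ge(2+\phi)H^\pi_\gamma(b)$.
\item[(b)] If $\tau=\|Y-Mb\|_2\ge sb_i$, then $F^\pi_\phi(b-\tau se_i)=(2+\phi)H^\pi_\gamma(b)$.
\item[(c)] If $(\pi,b)$ jointly minimizes $H^\pi_\gamma(b)$, then it jointly minimizes $Q^\pi_\lambda(b)$ for $\lambda=\gamma\|Y-Mb\|_2$. For any choice of joint minimizers, $\lambda$ is strictly increasing in $\gamma$.
\end{enumerate}
\end{lemma}

\subsection{How to Encode a Formula in the Data}\label{sec:data}

Let $\psi$ be a Boolean formula in $\nu\ge1$ variables, built from constants, negations and $|\psi|$ binary conjunctions. We identify assignments with integers $x\in\{0,\dots,2^\nu-1\}$. If $x$ satisfies $\psi$, put $\chi(x)=1$ for odd $x$ and $\chi(x)=-1$ for even $x$. Otherwise put $\chi(x)=0$.

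We first describe a network with one input $t$ that tries the assignments in order. It uses the folding device from the theory of deep networks \citep{Mont14,Tel16}.

\begin{lemma}\label{lem:net}
Let $N=3\nu+|\psi|+5$, $d_1=-1$ and $d_2=\dots=d_N=0$. One can compute in polynomial time integers $w_{jl}$, $0\le l<j\le N$, such that the functions
$$
h_0(t)=t_+,\qquad h_j(t)=\Big(d_j+\sum_{l<j}w_{jl}h_l(t)\Big)_+
$$
satisfy, for all $t\in\R$,
\begin{equation}\label{eq:out}
o(t):=h_{N-1}(t)-h_N(t)=\sum_{x=0}^{2^\nu-1}\chi(x)\big(1-4|t-x-\tfrac32|\big)_+ .
\end{equation}
\end{lemma}

Let $B$ be the largest of $2^\nu+2$ and the row and column sums of $(|w_{jl}|)$. Choose integers $m\ge1600N$ and $L\ge1000$, and put
$$
g=1/m,\quad\kappa=1-g,\quad\alpha=1-2g,\quad\eta=gB^{-N-3},\quad\varepsilon=\eta^{2N+5}.
$$

\paragraph{The design.} A \emph{block} consists of an \emph{anchor} $A$, of $m$ \emph{relays}, and of \emph{units} $0,\dots,N$. We define a symmetric matrix $E$ on a block by
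\begin{align*}
E_{Af}&=-g&&\text{for every relay or unit }f,\\
E_{Rj}&=g&&\text{for every relay $R$ and unit }j\ge1,\\
E_{jl}&=g\,1\{l\ge1\}-\kappa\eta^{j-l}w_{jl}&&\text{for units }l<j.
\end{align*}
All other entries, including the diagonal, are zero. The powers of $\eta$ make the influence of later units on earlier ones negligible. This way of embedding a feed-forward network in a symmetric one appears in \citet{XS03}. The relays serve to cancel the threshold $\lambda$ in the optimality conditions of the units.

The features form two identical blocks with no entries of $E$ between them, so $p=2(m+N+2)$. The anchors are $A$ and $A'$, the sets of relays are $\mathcal R$ and $\mathcal R'$, and $\tilde f$ denotes the knockoff of feature $f$. We set
\begin{equation}\label{eq:G}
G=\begin{pmatrix}I+E&E\\E&I+E\end{pmatrix}.
\end{equation}
Adding the operator norms of the four kinds of terms in $E$ gives
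$$
\|E\|\le g\sqrt{m+N+1}+g\sqrt{mN}+gN+2B\eta\le4\sqrt{N/m}\le0.1 .
$$
The eigenvalues of $G$ therefore lie in $[0.8,1.2]$.

\paragraph{The response.} In both blocks, let
$$
c^0_f=\begin{cases}4&\text{for the anchor,}\\ \alpha&\text{for the relays and unit }0,\\ \alpha+\kappa\eta^{j+1}(d_j-\eta)&\text{for unit }j\ge1,\end{cases}
\qquad c^0_{\tilde f}=-c^0_f .
$$
For $b\in\R^{2p}$, write $u_f=b_f+b_{\tilde f}$. Define $\ell\in\R^{2p}$ by
$$
\ell^\top b=\eta^{-N}u_{N-1}-\eta^{-N-1}u_N+\tfrac14u_{A'},
$$
where the two units belong to the first block. Finally, set $c=c^0+\varepsilon\ell$ and $D^2=L^2p$.

Since $\|c\|_\infty\le4.1$, we have $c^\top G^{-1}c\le43p<D^2$. The prescribed Gram matrix of $[M\ Y]$ is thus positive definite, and data with these inner products exist. Rational data can be found in polynomial time: take a square-root-free Cholesky factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$.

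\section{Topology of the TREX Path}\label{sec:topology}

We distinguish three kinds of vectors $\beta\in\R^{2p}$.
\begin{itemize}
\item \emph{Type $+1$}: $|\beta_A|\ge0.96D$, $|\beta_{\tilde A}|\le18D/L$, and $\beta_{\tilde R}=0$ for all $R\in\mathcal R$.
\item \emph{Type $-1$}: $|\beta_{\tilde A}|\ge0.96D$, $|\beta_A|\le18D/L$, and $\beta_R=0$ for all $R\in\mathcal R$.
\item \emph{Type $0$}: $|\beta_A|,|\beta_{\tilde A}|\le18D/L$, and $\beta_R=\beta_{\tilde R}=0$ for all $R\in\mathcal R$.
\end{itemize}
As $\phi$ decreases, the type of the solution reads out $\chi(0),\chi(1),\dots$ in order.

\begin{proposition}\label{prop:path}
For the data of Section~\ref{sec:data}, there are numbers $\phi_0>\phi_0'>\phi_1>\dots>\phi_{2^\nu-1}>\phi'_{2^\nu-1}>0$ such that the following hold for each $x$.
\begin{enumerate}
\item[(i)] Every solution at any $\phi\ge\phi'_x$ has type $0$ or type $\chi(x')$ for some $x'\le x$. It vanishes on the knockoffs of $\mathcal R'$.
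\item[(ii)] Every solution at $\phi_x$ has type $\chi(x)$. It is nonzero on all of $\mathcal R$ if $\chi(x)=1$, and on all knockoffs of $\mathcal R$ if $\chi(x)=-1$.
\item[(iii)] Every solution at $\phi'_x$ has type $0$ and is nonzero on all of $\mathcal R'$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:lasso}
For the same data, the lasso path of $Y$ on $M$ has at most $p$ linear segments.
\end{proposition}

Taking $\psi$ to be identically true gives our first lower bound.

\begin{theorem}\label{thm:jumps}
For every $\delta\in(0,0.1]$ and $\nu\ge1$, there are data with $p\le300\nu/\delta^2$ and $\|X^\top X-I\|\le\delta$ with the following properties. The lasso path has at most $p$ segments. Every choice $\phi\mapsto\hat\beta(\phi)$ of TREX solutions has at least $2^\nu$ discontinuities at which its oscillation in the maximum norm is at least $0.9\|Y\|_2$.
\end{theorem}

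\section{Knockoff Filtering with the TREX}\label{sec:knockoff}

\subsection{Background on the Knockoff Filter}

With $\Sigma=X^\top X$, the equi-correlated knockoffs of \citet{BC15} satisfy
$$
\tilde X^\top\tilde X=\Sigma,\qquad X^\top\tilde X=\Sigma-\min\{2\lambda_{\min}(\Sigma),1\}\,I .
$$
These are the knockoffs used by \citet{Bien18}, and \eqref{eq:G} has this form. Scores $Z_1,\dots,Z_{2p}\ge0$ yield statistics $W_j=\max(Z_j,Z_{j+p})\sign(Z_j-Z_{j+p})$. At level $q$, the filter selects $\hat S=\{j:W_j\ge T\}$, where $T$ is the smallest nonzero value among the $|W_j|$ for which
$$
\#\{j:W_j\le-T\}\le q\max\big(\#\{j:W_j\ge T\},1\big).
$$
If there is no such value, nothing is selected.

\subsection{Complexity of the Path Statistic}

For a rounding level $\vartheta\ge0$, let
$$
Z^\phi_j=\sup\{\phi>0:\text{ some solution at $\phi$ has }|\beta_j|>\vartheta\|Y\|_2\},
$$
with $\sup\emptyset=0$, and let $W^\phi$ be the associated statistic. The proposal of \citet{Bien18} is the case $\vartheta=0$. A positive $\vartheta$ models the practice of discarding numerical zeros. Inputs are rational and written in binary.

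\begin{theorem}\label{thm:complete}
Fix rational numbers $q\in(0,1)$, $\delta\in(0,0.1]$ and $\vartheta\in[0,0.9]$.
\begin{enumerate}
\item[(a)] Deciding whether $W_1^\phi>0$ is $\PNP$-complete.
\item[(b)] For $\vartheta=0$, deciding whether $1\in\hat S$ is $\PNP$-complete. It is $\PNP$-hard to distinguish $|\hat S|\ge0.99p$ from $|\hat S|\le0.51p$, and to find a set that differs from $\hat S$ in at most $0.24p$ features.
\end{enumerate}
The hardness statements hold for data with $\|X^\top X-I\|\le\delta$, equi-correlated knockoffs, and a lasso path of at most $p$ segments. They also hold under every rule for choosing among tied solutions.
\end{theorem}

In particular, unless $\mathrm{NP}=\mathrm{coNP}$, the decision to select a feature does not even have a short, efficiently checkable certificate.

\subsection{Power of the Function-Value Statistic}

The statistic $W^f$ uses the scores $Z^f_j=1/P^*_j$, where $P^*_j=\phi^{-1}\min_{s,\beta}F^{(j,s)}_\phi(\beta)$ at $\phi=1/2$. It needs no path, but it may ignore the joint fit altogether.

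\begin{theorem}\label{thm:marginal}
\begin{enumerate}
\item[(a)] If $|G_{jl}|\le1/3$ for all $j\ne l$ and $\|c\|_\infty\le D/10$, then
$$
P_j^*=\sqrt{24(D^2-c_j^2)}-|c_j|\qquad(j=1,\dots,2p).
$$
At every level, $W^f$ then selects the same set as the marginal scores $Z_j=|M_j^\top Y|$.
\item[(b)] For every $q\in(0,1)$, there are designs with $n>2p\to\infty$ and bounded condition number, and sets $S$ containing a fixed fraction of the features, with the following property. Let $Y\sim N(\theta X1_S,\sigma^2I)$ for any $\theta\ge20\sigma\sqrt{\log p}$, and use equi-correlated knockoffs. With probability tending to one, $W^f$ selects no member of $S$, whereas the least-squares statistic $|\hat\beta^{LS}_j|-|\hat\beta^{LS}_{j+p}|$ selects all of $S$.
\end{enumerate}
\end{theorem}

\citet{CHH17} observed that marginal knockoff statistics can lose power even for strong signals. Part (a) is what carries this weakness over to the TREX.

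\section{Discussion}

A single TREX solution can be computed in polynomial time, but the order in which variables enter the TREX path is as hard to determine as any problem in $\PNP$. Near-orthogonality, a short lasso path, and rounding of small coefficients do not remove this barrier. A version of $W^\phi$ restricted to a fixed grid remains computable, but it should be regarded as a different statistic.

Theorems~\ref{thm:jumps} and~\ref{thm:complete} are worst-case results. The response is specified to polynomially many bits, the competing subproblems have exponentially close values, and the jumps occur at $\phi$ of order $p^{-1/2}$. We do not claim that the path is hard for a typical noisy response. A smoothed analysis of the TREX path, like that of \citet{LS18} for the lasso, would be a natural next step.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs of Lemmas~\ref{lem:square} and~\ref{lem:net}}

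\begin{proof}[Proof of Lemma~\ref{lem:square}]
Put $v=sM_i$.

(a) We have $\|Y-Mb\|_2^2=\|r\|_2^2-2\tau v^\top r+\tau^2=\tau^2$. Moreover $F^\pi_\phi(\beta)=2\tau+\phi\|\beta\|_1$, and $\|\beta\|_1=\sum_{j\ne i}|b_j|+|\tau-sb_i|\ge\tau+\Omega_\pi(b)$.

(b) The residual of $\beta=b-\tau se_i$ is $r=Y-Mb+\tau v$, and expanding gives $\|r\|_2^2=2\tau v^\top r$. Since $r\ne0$, we have $v^\top r>0$. Thus (a) applies, and its inequality is an equality because $\tau\ge sb_i$.

(c) Let $\tau=\|Y-Mb\|_2>0$. The inequality $a\le a^2/(2\tau)+\tau/2$ gives $H^{\pi'}_\gamma(b')\le Q^{\pi'}_{\gamma\tau}(b')/\tau+\tau/2$ for all $(\pi',b')$, with equality at $(\pi,b)$. This proves the first claim. Next let $(\tau,\Omega)$ and $(\tau',\Omega')$ be the residual norms and penalties of joint minimizers at $\gamma<\gamma'$. Then $\tau+\gamma\Omega\le\tau'+\gamma\Omega'$ and $\tau'+\gamma'\Omega'\le\tau+\gamma'\Omega$. Hence $\Omega'\le\Omega$, so $\tau\le\tau'$ and $\gamma\tau<\gamma'\tau'$.
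\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $h_1=(h_0-1)_+$, and first suppose $t\ge1$. Then $h_1=t-1$ and $h_0-h_1=1$, so later units can use integer constants without a bias. Each positive part below is one unit. Every other quantity is an integer combination of earlier units.

Put $f_\nu=h_1$ and $f_l=f_{l+1}-(2f_{l+1}-2^{l+1})_+=\min(f_{l+1},2^{l+1}-f_{l+1})$ for $l=\nu-1,\dots,-1$. If $h_1\le2^\nu$, then $f_l\in[0,2^l]$ and each step preserves the distance to $\mathbb Z$, so $f_{-1}=\operatorname{dist}(h_1,\mathbb Z)$. If $h_1>2^\nu$, then $f_{-1}<0$. Therefore
$$
\Delta:=(4f_{-1}-1)_+=\sum_{x=0}^{2^\nu-1}\big(1-4|t-x-\tfrac32|\big)_+\in[0,1].
$$
Next put $\rho_\nu=h_1$ and, for $l=\nu-1,\dots,0$,
$$
z_l=\big(4(\rho_{l+1}-2^l)+1\big)_+-\big(4(\rho_{l+1}-2^l)\big)_+,\qquad\rho_l=\rho_{l+1}-2^lz_l .
$$
Always $z_l\in[0,1]$. If $h_1\in[x,x+3/4]$, induction shows that the $z_l$ are the binary digits of $x$. Evaluate $\psi$ on the $z_l$, using $1-a$ for negation and $(a+b-1)_+$ for conjunction, and call the result $\Psi\in[0,1]$. The last two units are
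$$
h_{N-1}=(\Delta+\Psi+z_0-2)_+,\qquad h_N=(\Delta+\Psi-z_0-1)_+ .
$$
Both vanish if $\Delta=0$. If $\Delta>0$, the digits are exact and the difference is $\chi(x)\Delta$. This proves \eqref{eq:out} for $t\ge1$. For $t\le1$, homogeneity gives $o(t)=t_+o(1)=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:path}}

We use freely that $N\ge8$, $B\ge4$, $g\le10^{-4}$, $p\le3m$, and that all entries of $E$ are at most $2g$ in absolute value. The \emph{unperturbed} problems are those with $c^0$ in place of $c$ and the same $G$ and $D$. We have
$$
\tfrac12\|Y-Mb\|_2^2=\tfrac12D^2-c^\top b+\tfrac12\|b\|_2^2+\tfrac12u^\top Eu .
$$
For $j\in\{f,\tilde f\}$, call $I_j=c_j-(Eu)_f$ the \emph{input} of column $j$. Let $\mathcal S_\lambda$ denote soft thresholding at $\lambda$. The function $Q^\pi_\lambda$ is $0.8$-strongly convex, and its minimizer is characterized by
\begin{equation}\label{eq:kkt}
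b_j=\mathcal S_\lambda(I_j)\quad(j\ne i),\qquad b_i=I_i+s\lambda .
\end{equation}
In particular $\|c-Gb\|_\infty\le\lambda$. For $\lambda\le6$, the perturbed and the unperturbed minimizers therefore satisfy
\begin{equation}\label{eq:ball}
\|b\|_2\le1.25\cdot10.1\sqrt{2p}\le18\sqrt p=18D/L,\qquad\|Y-Mb\|_2\in[0.98D,1.02D].
\end{equation}

Put $\zeta=3\eta^{N+4}$. Since $\|\ell\|_2\le2\eta^{-N-1}$, we have $\varepsilon\|\ell\|_2\le0.8\zeta$. The perturbation subtracts $\varepsilon\ell^\top b$ from the objective. By strong convexity, the minimizers, inputs and optimal values of the two problems obey
\begin{equation}\label{eq:pert}
\begin{gathered}
\|b-b^0\|_2\le\zeta,\qquad|I_j-I_j^0|\le2\zeta,\\
0\le V^0-\varepsilon\ell^\top b^0-V\le\varepsilon^2\|\ell\|_2^2/1.6\le0.001\,\varepsilon .
\end{gathered}
\end{equation}
The same bounds hold for the lasso. The unperturbed lasso solution is $\mathcal S_\lambda(c^0)$, because this vector has $u=0$.

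We call
$$
\pi_+=(A,+1),\quad\pi_-=(\tilde A,-1),\quad\pi'_+=(A',+1),\quad\pi'_-=(\tilde A',-1)
$$
the \emph{anchor subproblems}. The unperturbed residual norm is invariant under exchanging the blocks. It is also invariant under the map $(b_f,b_{\tilde f})\mapsto(-b_{\tilde f},-b_f)$, applied to all $f$, which sends $u$ to $-u$. These maps permute the anchor subproblems transitively. For every $\lambda$, the four unperturbed anchor subproblems thus have the same optimal value and the same residual norm $\tau^0(\lambda)$.

\begin{lemma}\label{lem:sim}
Let $J$ be the symmetric matrix with $J_{00}=1$, $J_{jj}=\kappa$ for $1\le j\le N$, and $J_{jl}=-\kappa\eta^{j-l}w_{jl}$ for $l<j$. For $t\in[0,B]$, let $a_0=\eta t$ and $a_j=\kappa\eta^{j+1}(d_j-\eta)$ for $j\ge1$. Let $\xi$ minimize $\frac12\xi^\top J\xi-a^\top\xi$ over $\xi\ge0$, and put $y_j=\xi_j/\eta^{j+1}$. Then $\xi$ is continuous in $t$, and
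$$
\|y-h(t)\|_\infty\le0.001,\qquad\xi_0\le2\eta t,\qquad\bar\xi:=\sum_{j\ge1}\xi_j\le\eta t .
$$
\end{lemma}

\begin{proof}
The matrix $J$ is strictly diagonally dominant, so $\xi$ is unique and continuous. Its optimality conditions read
\begin{align*}
y_0&=\Big(t+\kappa\sum_{l>0}\eta^{2l}w_{l0}y_l\Big)_+,\\
y_j&=\Big(d_j-\eta+\sum_{l<j}w_{jl}y_l+\sum_{l>j}\eta^{2(l-j)}w_{lj}y_l\Big)_+\qquad(j\ge1).
\end{align*}
In each line, the sum over later units is at most $\eta^2B\|y\|_\infty$ in absolute value. Let $\Lambda=B^{N+1}\ge1+B+\dots+B^N$, so that $\eta B^2\Lambda=g$. Since $d_j\le0$, induction on $j$ gives $\|y\|_\infty\le\Lambda(t+\eta^2B\|y\|_\infty)$, and hence $\|y\|_\infty\le2\Lambda t$. The same induction applied to $|y_j-h_j|$ gives
$$
\|y-h\|_\infty\le\Lambda(\eta+2\eta^2B^2\Lambda)\le2\Lambda\eta\le0.001 .
$$
Finally, $y_0\le t+2\eta^2B\Lambda t\le2t$ and $\bar\xi\le4\eta^2\Lambda t\le\eta t$.
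\end{proof}

Put $\omega=1-2g^2/(1-2g)$ and $\lambda(t)=1-\eta t+(1-\omega)\xi_0$ for $t\in[0,B]$. This function is continuous, and Lemma~\ref{lem:sim} gives
\begin{equation}\label{eq:clock}
\lambda(0)=1,\qquad1-g\le\lambda(t)\le1,\qquad\Big|\frac{1-\lambda(t)}{\omega\eta}-t\Big|\le0.001 .
\end{equation}
In particular, every $\lambda\in[\lambda(B),1]$ has the form $\lambda(t)$.

\begin{lemma}\label{lem:solve}
Let $\lambda\in[\lambda(B),6]$, and let $b^0$ be the unperturbed minimizer for $\pi_+$. Among the non-anchor columns, the knockoffs of the first block and all columns of the second block have inputs of absolute value at most $\alpha$. On the second block, $u=0$. Moreover:
\begin{enumerate}
\item[(a)] If $\lambda\ge1$, then $b^0$ vanishes on all non-anchor columns and $u_A\ge2$.
\item[(b)] If $\lambda=\lambda(t)$, then the units of the first block have coefficients $\xi$, its relays have coefficients at least $\eta t/2$, and $u_A\in[1.9,2.1]$.
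\end{enumerate}
\end{lemma}

\begin{proof}
The blocks decouple, and on the second block $b^0=\mathcal S_\lambda(c^0)$. On the first block, we exhibit a solution of \eqref{eq:kkt}. Note that $0.9\le c^0_f\le\alpha$ for every relay or unit $f$.

(a) Take $b_A=4+\lambda$, $b_{\tilde A}=-(4-\lambda)_+$, and zero elsewhere. Then $u_A=\lambda+\min(\lambda,4)$. For a relay or unit $f$, we have $0\le I_f\le\alpha+2g\lambda\le\lambda$ and $I_{\tilde f}=-c_f^0+gu_A\in[-\alpha,0]$. So \eqref{eq:kkt} holds.

(b) Give the units the coefficients $\xi$, each relay the coefficient $\eta t-g\bar\xi\ge\eta t/2$, and all their knockoffs zero. These coefficients are nonnegative and sum to $\Xi=m\eta t+\xi_0$, where $g\Xi\le2\eta B\le g/2$. Set
$$
b_A=4+g\Xi+\lambda,\qquad b_{\tilde A}=-4+g\Xi+\lambda .
$$
These two values satisfy \eqref{eq:kkt}, and $u_A=2\lambda+2g\Xi\in[1.9,2.1]$. The definition of $\lambda(t)$ is equivalent to $\alpha+gu_A=\lambda+\eta t$. A relay therefore has input $\lambda+\eta t-g\bar\xi$, as required. A unit $j\ge1$ has input
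$$
\lambda+\eta t+a_j-(\eta t-g\bar\xi)-g(\bar\xi-\xi_j)-\sum_{l\ne j}J_{jl}\xi_l=\lambda+\xi_j+(a-J\xi)_j ,
$$
and the right side with $j=0$ is the input of unit $0$. By optimality of $\xi$, we have $(a-J\xi)_j\le0$, with equality if $\xi_j>0$. So \eqref{eq:kkt} holds for the units, provided their inputs are at least $-\lambda$. For every relay or unit $f$, the number $-(Eu)_f$ is within $2g\Xi\le g$ of $gu_A$, so it lies in $[0,4g]$. Thus $I_f>0$ and $I_{\tilde f}\in[-\alpha,0]$, which completes the verification.
\end{proof}

\begin{lemma}\label{lem:win}
The following hold for the perturbed data.
\begin{enumerate}
\item[(a)] For $\lambda\ge6$, the only winner is $\pi'_+$, and its minimizer is $(c_*+\lambda)e_{A'}$, where $c_*=4+\varepsilon/4$.
\item[(b)] For $\lambda\in[0.9,6]$, every winner is an anchor subproblem.
\item[(c)] For $\lambda\in[1,6]$, the only winner is $\pi'_+$. For $\lambda=\lambda(t)$, the subproblem $\pi'_-$ does not win, $\pi_\pm$ can win only if $\pm o(t)>0$, and $\pi_\pm$ is the only winner if $\pm o(t)\ge0.9$.
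\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $4.1+0.1(4.1+\lambda)\le\lambda$, the vector $(c_i+s\lambda)e_i$ satisfies \eqref{eq:kkt} for every $\pi=(i,s)$. Its value is $\frac12D^2-\frac12(sc_i+\lambda)^2$, and $sc_i$ is uniquely maximized at $\pi'_+$.

(b) Consider first the unperturbed data. Let $\hat b=\mathcal S_\lambda(c^0)$, let $\hat V$ be its lasso value, and put $z=c^0-G\hat b=c^0-\hat b$. Replacing $\hat b_A$ by $4+\lambda$ shows that the value of $\pi_+$ is at most
$$
\hat V-\tfrac12(4+\lambda)^2+\tfrac12(4-\lambda)_+^2\le\hat V-8\lambda .
$$
Now let $\pi=(i,s)$ be any subproblem other than the four anchor subproblems. Strong convexity, $\|z\|_\infty\le\lambda$ and $z^\top\hat b=\lambda\|\hat b\|_1$ give
\begin{align*}
Q^\pi_\lambda(b)&\ge\hat V-(s\lambda+z_i)b_i+0.4(b_i-\hat b_i)^2\\
&\ge\hat V-(s\lambda+z_i)\hat b_i-0.625(s\lambda+z_i)^2 .
\end{align*}
If $i$ is a non-anchor column, then $|z_i|+|\hat b_i|=|c^0_i|\le1$, and the right side is at least $\hat V-0.625(\lambda+1)^2$. If $i$ is an anchor column, then $sc_i^0=-4$. In that case $s\lambda+z_i=0$ for $\lambda\le4$, while $\hat b_i=0$ and $|s\lambda+z_i|=\lambda-4$ for $\lambda>4$, so the same bound holds. On $[0.9,6]$, we have $8\lambda-0.625(\lambda+1)^2\ge4$. By \eqref{eq:ball}, the perturbation changes each optimal value by at most $18\zeta\sqrt p<1$.

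(c) The anchor subproblems share $V^0$. By \eqref{eq:pert}, a winner maximizes $\ell^\top b^0$ among them up to $0.001$. By Lemma~\ref{lem:solve} and symmetry, $\ell^\top b^0$ equals $\pm\hat o$ for $\pi_\pm$ and $\pm u_A/4$ for $\pi'_\pm$, with $u_A$ as in that lemma. If $\lambda\ge1$, then $\hat o=0$ and $u_A/4\ge0.5$. If $\lambda=\lambda(t)$, then $\hat o=y_{N-1}-y_N$ is within $0.002$ of $o(t)$, and $u_A/4\in[0.47,0.53]$. The claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
\emph{Step 1: the form of the solutions.} Since $\Omega_\pi(b)\ge-\|Mb\|_2$ and $\gamma<1$, each $H^\pi_\gamma$ is coercive, so joint minimizers exist. Let $(\pi,b)$ be one, with $\pi=(i,s)$, $\tau=\|Y-Mb\|_2$ and $\lambda=\gamma\tau$. By Lemma~\ref{lem:square}(c), $\pi$ wins at $\lambda$ and $b$ minimizes $Q^\pi_\lambda$.

Suppose that $\gamma\le\gamma_*:=1-2c_*^2/D^2$. We claim that $sb_i\le\tau$. For $\lambda\le6$, this follows from \eqref{eq:ball}. For $\lambda>6$, Lemma~\ref{lem:win}(a) gives $sb_i=c_*+\lambda$ and $\tau^2=D^2-c_*^2+\lambda^2$. The claim is then equivalent to $\lambda\le D^2/(2c_*)-c_*$. It holds because $\gamma=\lambda/\tau$ is increasing in $\lambda$ and equals $\gamma_*$ at this endpoint.

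By Lemma~\ref{lem:square}(a) and (b), the TREX minimum equals $(2+\phi)\min_{\pi,b}H^\pi_\gamma(b)$, and every solution has the form
\begin{equation}\label{eq:form}
\beta=b-\tau se_i\quad\text{for a joint minimizer }(\pi,b).
\end{equation}
At $\gamma=\gamma_*$, \eqref{eq:ball} excludes $\lambda\le6$, so $sb_i=\tau$ and $0$ is a solution. Hence $0$ is the only solution for all larger $\phi$, and it has type $0$.

Now consider a solution \eqref{eq:form} with $\lambda\ge\lambda(B)$. If $\lambda\le6$, a non-anchor column whose unperturbed input is at most $\alpha$ in absolute value has coefficient zero, by \eqref{eq:pert} and $\alpha+2\zeta<1-g\le\lambda$. Combine this with \eqref{eq:ball}, Lemma~\ref{lem:solve} and the symmetries, and use Lemma~\ref{lem:win}(a) if $\lambda>6$. We find that the winners $\pi_+$, $\pi_-$ and $\pi'_+$ give solutions of type $+1$, $-1$ and $0$, respectively. In all three cases, $\beta$ vanishes on the knockoffs of $\mathcal R'$. If $\lambda=\lambda(t)$ with $t\ge1$, then $\eta t/2>\zeta$. The solution is then nonzero on all of $\mathcal R$, on all knockoffs of $\mathcal R$, or on all of $\mathcal R'$, respectively.

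\emph{Step 2: the path visits every assignment.} Fix $t^*\in[1,B-1]$ and put $\lambda^*=\lambda(t^*)$. Let $\phi(t^*)$ be the value of $\phi$ corresponding to $\gamma=\lambda^*/\tau^0(\lambda^*)\le2/D$. Take any joint minimizer at this $\gamma$. If $\lambda>6$, then $\gamma\ge6/\sqrt{D^2+36}>2/D$, which is false. So \eqref{eq:ball} applies and gives $\lambda=\gamma\tau\in[0.9,1.1]$. The winner is thus an anchor subproblem.

The perturbation changes the squared residual norm at $b$ by $2\varepsilon|\ell^\top b|\le36\zeta\sqrt p$. Together with \eqref{eq:pert}, this gives $|\tau-\tau^0(\lambda)|\le3\zeta$. Since $\Omega_\pi$ is $\sqrt{2p}$-Lipschitz, strong convexity makes the minimizer $1.25\sqrt{2p}$-Lipschitz in $\lambda$, so $\tau^0$ is $2\sqrt p$-Lipschitz. Consequently,
$$
|\lambda-\lambda^*|=\gamma|\tau-\tau^0(\lambda^*)|\le\frac{3\zeta+2\sqrt p\,|\lambda-\lambda^*|}{500\sqrt p},
$$
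and $|\lambda-\lambda^*|\le\zeta$. By \eqref{eq:clock}, $\lambda=\lambda(t)$ for some $t$ with $|t-t^*|\le0.01$. By the monotonicity in Lemma~\ref{lem:square}(c), every joint minimizer at any $\phi\ge\phi(t^*)$ has either $\lambda\ge1$, or $\lambda=\lambda(t)$ with $t\le t^*+0.01$.

\emph{Step 3: conclusion.} Put $\phi_x=\phi(x+3/2)$ and $\phi'_x=\phi(x+2)$. The same monotonicity orders these numbers as claimed. By \eqref{eq:out}, within $0.01$ of $x+3/2$ the output $o(t)$ is $\chi(x)$ times a number in $[0.96,1]$, and within $0.01$ of $x+2$ it is zero. For $t\le x+2.01$, it is zero or has the sign $\chi(x')$ for some $x'\le x$. Lemma~\ref{lem:win} and Step~1 now give (ii), (iii) and (i), respectively.
\end{proof}

\section{Proofs of Proposition~\ref{prop:lasso} and Theorem~\ref{thm:jumps}}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
By \eqref{eq:pert}, the lasso solution at any $\lambda>0$ satisfies $b_j=\mathcal S_\lambda(I_j)$ with $|I_j-c_j^0|\le2\zeta$. So $b_j$ is zero or has the sign of $c^0_j$. Which case occurs is determined unless $\lambda$ is within $2\zeta$ of $|c_j^0|$.

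The numbers $|c^0_j|$ take $N+2$ distinct values, at mutual distance at least $\kappa\eta^{N+2}>4\zeta$. Outside the $2\zeta$-neighborhoods of these values, there are at most $N+3$ sign patterns. Each value other than $\alpha$ belongs to four columns, so its neighborhood contributes at most $2^4$ patterns. By uniqueness and symmetry, the relays of a block have equal coefficients, and so do their knockoffs. The neighborhood of $\alpha$ therefore contributes at most $2^8$ patterns. The total is at most $17N+275\le p$. For a design of full column rank, each sign pattern occupies one interval, on which the path is linear \citep[proof of Lemma~2]{MY12}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jumps}]
Let $\psi$ be the constant true, so that $N=3\nu+5\le8\nu$. Take $m=\lceil16N/\delta^2\rceil$ and $L=1000$. Then $\|E\|\le\delta$ and $p\le33N/\delta^2\le300\nu/\delta^2$. By Proposition~\ref{prop:path}, the type of $\hat\beta(\phi)$ is defined and non-constant on each of the $2^\nu$ disjoint intervals $[\phi'_x,\phi_x]$. Each interval thus contains a point at which the type is not locally constant. Vectors of different types differ by more than $0.9D$ in coordinate $A$ or $\tilde A$. Proposition~\ref{prop:lasso} gives the claim about the lasso.
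\end{proof}

\section{Proof of Theorem~\ref{thm:complete}}

\begin{proof}[Hardness]
\citet{Kre88} proved that it is $\PNP$-complete to decide whether a Boolean formula has a largest satisfying assignment that is odd. Adding the all-zero assignment to the satisfying set does not change the answer. Negating all variables reverses order and parity, and $\PNP$ is closed under complement. It is therefore $\PNP$-hard to decide whether the smallest satisfying assignment $x^*$ of a satisfiable formula $\psi$ is odd.

Build the data of Section~\ref{sec:data} with $m=\lceil\max\{16N/\delta^2,(N+2)/q\}\rceil$. Take a constant $L\ge1000$, with $L>18/\vartheta$ if $\vartheta>0$. This takes polynomial time. We have $\|E\|\le\delta$, and Proposition~\ref{prop:lasso} applies. Let feature $f=1$ be any member of $\mathcal R$ if $\vartheta=0$, and the anchor $A$ if $\vartheta>0$. If $x^*$ is odd, Proposition~\ref{prop:path}(i) and (ii) give
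$$
Z^\phi_f\ge\phi_{x^*}>\phi'_{x^*}\ge Z^\phi_{\tilde f}.
$$
If $x^*$ is even, the same holds with $f$ and $\tilde f$ exchanged. Thus $\sign W^\phi_f=\chi(x^*)$. The proposition describes every solution, so the choice among ties plays no role. This proves hardness in (a).

Let $\vartheta=0$. For $R\in\mathcal R'$, parts (i) and (iii) give $Z^\phi_R\ge\phi'_0>\phi'_{2^\nu-1}\ge Z^\phi_{\tilde R}$, so $W^\phi_R>0$. If $x^*$ is odd, then all $2m$ relays have positive statistics, and at most $2(N+2)\le2qm$ statistics are negative. The filter then selects every feature with a positive statistic, so $\hat S\supseteq\mathcal R\cup\mathcal R'$. If $x^*$ is even, then $\hat S\cap\mathcal R=\emptyset$. Since $m\ge0.499p$, the two cases have $|\hat S|\ge0.99p$ and $|\hat S|\le0.51p$. A set within $0.24p<m/2$ features of $\hat S$ reveals the case by a majority vote over $\mathcal R$.
\end{proof}

\begin{proof}[Membership]
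Since $c\ne0$, the first term of the TREX objective is finite and Lipschitz near $\beta=0$. Solutions have $\|\beta\|_1=O(1/\phi)$, so $0$ is the only solution for large $\phi$. Hence each $Z^\phi_j$ is finite.

Each $F^\pi_\phi$ is lower semicontinuous and coercive, so it has a minimizer $\beta$. The polytope $\{\beta':M\beta'=M\beta,\ \|\beta'\|_1\le\|\beta\|_1\}$ consists of minimizers. Its vertices are supported on linearly independent columns, and $|\beta'_j|$ is largest at a vertex. We may therefore restrict attention to \emph{patterns} $(S,z)$, consisting of a set $S$ of independent columns and signs $z\in\{\pm1\}^S$.

Put $v=sM_i$. By convexity, $\beta$ minimizes $F^\pi_\phi$ if and only if there are $\tau$ and $\lambda$ with
$$
v^\top r>0,\quad2\tau v^\top r=\|r\|_2^2,\quad2\lambda=\phi v^\top r,\quad M^\top(r-\tau v)\in\lambda\,\partial\|\beta\|_1 .
$$
For a given pattern, the last condition forces $\beta_S=G_{SS}^{-1}(c_S-\tau sG_{Si}-\lambda z)$, which is affine in $(\tau,\lambda)$. The remaining conditions, including the signs of $\beta_S$, become $O(p)$ polynomial conditions of degree at most two in $(\phi,\tau,\lambda)$. The optimal value is $2\tau+\phi z^\top\beta_S$.

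A \emph{certificate} consists of a pattern for each of the $4p$ subproblems and one distinguished subproblem. Let $\Phi$ be the set of $\phi>0$ at which all these patterns give minimizers, the distinguished subproblem has the smallest value, and its minimizer has $\beta_j^2>\vartheta^2D^2$. Then $Z^\phi_j$ is the largest of the numbers $\sup\Phi$ over the finitely many certificates.

Comparing the distinguished subproblem with one subproblem at a time writes $\Phi$ as an intersection of $4p$ sets, each defined by a formula with four quantified variables. For a fixed number of variables and fixed degree, quantifier elimination over the reals takes polynomial time and returns polynomials of bounded degree and polynomial bit length \citep[Chapter~14]{BPR06}. Two facts follow. First, for rational $t\ge0$, the statement $Z_j^\phi>t$ is in NP. Second, $Z_j^\phi$ is a root of a nonzero integer polynomial of bounded degree and polynomial bit length.

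By the standard bounds on the size and separation of roots \citep[Chapter~10]{BPR06}, there is a number $K$, polynomial in the input length, such that all $Z^\phi_j\le2^K$ and distinct values differ by at least $2^{-K}$. Bisection with an NP oracle therefore finds the order of the $Z^\phi_j$, including ties, in polynomial time. This order determines the signs of $W^\phi$ and the set $\hat S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:marginal}}

\begin{proof}
(a) Here $\gamma=1/5$. For $\pi=(i,s)$, put $\lambda=\sqrt{(D^2-c_i^2)/24}\ge D/5$ and $b=(c_i+s\lambda)e_i$. Then $\|Y-Mb\|_2=5\lambda$ and $M_i^\top(Y-Mb)=-s\lambda$. For $j\ne i$,
$$
|M_j^\top(Y-Mb)|\le D/10+(D/10+\lambda)/3\le\lambda .
$$
These are the optimality conditions of the convex function $H^\pi_\gamma$. Since $sb_i\le5\lambda$, Lemma~\ref{lem:square}(a) and (b) give
$$
\min_\beta F^\pi_{1/2}(\beta)=\tfrac52\Big(5\lambda-\frac{sc_i+\lambda}5\Big)=12\lambda-\frac{sc_i}2 .
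$$
Minimizing over $s$ and doubling gives the formula. Hence $Z^f_j$ is a strictly increasing function of $|c_j|$, the same for all $j$. Such a transformation does not change the selected set.

(b) Fix an integer $K$ with $K/(K+2)>q$, and let $|S|=k$ and $p=(K+1)k$. Put $v_j=1/\sqrt k$ on $S$ and $v_j=3/\sqrt k$ elsewhere. Let $E_{jl}=v_jv_l$ for $j\ne l$, with zero diagonal, and let $X^\top X=I+E$. For $k\ge36$, the eigenvalues of $X^\top X$ lie in $[3/4,9K+2]$. The equi-correlated knockoffs then have the Gram matrix \eqref{eq:G}, with eigenvalues in $[1/2,18K+3]$ and off-diagonal entries at most $1/4$. Almost surely, $Y$ is outside the span of $M$.

Each entry of $c$ and of $\hat\beta^{LS}=G^{-1}c$ is Gaussian with variance at most $2\sigma^2$. With probability tending to one, all these entries are within $3\sigma\sqrt{\log p}\le0.15\theta$ of their means. We work on this event.

For $j\in S$, the means of $c_j$ and $c_{j+p}$ are $(2-1/k)\theta$ and $(1-1/k)\theta$. For $j\notin S$, both means are $3\theta$. Thus $\|c\|_\infty\le3.15\theta$, while $D^2\ge\|c\|_2^2/(18K+3)\ge k\theta^2/2$. So (a) applies for large $k$, and every null feature ranks above every member of $S$. The signs of the null statistics are those of $c_j-c_{j+p}$, which are independent $N(0,2\sigma^2)$ variables. Any threshold that admits a member of $S$ therefore counts at least $(K/2+o_P(1))k$ negative statistics and at most $(1+K/2+o_P(1))k$ positive ones. Since $K/(K+2)>q$, with probability tending to one the filter accepts no such threshold.

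The least-squares statistic is at least $0.7\theta$ on $S$ and at most $0.15\theta$ in absolute value elsewhere. Its smallest value on $S$ is thus an admissible threshold, and all of $S$ is selected.
\end{proof}

\end{document}
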